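# Negative Transfer in Neural Multivariate Regression: Sharp Limits from the Unconstrained Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unconstrained Feature Model (UFM), one multi-task regressor has no larger total training error than separate single-task regressors. This paper asks what happens to an individual task when further tasks join its model: (1) By how much can its error rise? (2) Can the harmful tasks be identified and left out? We determine exactly which residual covariances an auxiliary objective can produce. It follows that added tasks can at most double a task's error, and that this is sharp with three tasks. Training on every available task is therefore within a factor 2 of the best selection. We prove that guaranteeing any smaller constant factor is NP-hard. With ReLU features the known comparison fails: a multi-task model can have almost twice the total error of the single-task models, and one added task can erase an almost perfect fit. Finally, with label noise and many samples, negative transfer in test error is possible in the UFM exactly when the regularization constant exceeds the noise variance.

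## 1 Introduction

A network that predicts several targets usually computes them from shared features. Adding a target changes those features and may worsen the predictions for another target. This *negative transfer* has motivated many methods for deciding which tasks to train together. It is commonly attributed to competition for limited capacity.

The Unconstrained Feature Model (UFM) [10, 17] removes that competition by treating the last-layer features as free variables. Tasks then interact only through regularization. Andriopoulos, Basnet, Guevara, Guo and Ross [1] proved that, under equal regularization, a multi-task UFM never has larger total training mean-squared error (MSE) than separate single-task UFMs.

Their theorem compares two extreme designs and sums over the tasks. We study individual tasks and all the designs in between, through two questions.

1. **The size of negative transfer:** If a task is already trained within a group, can further tasks increase its error? If so, when, and by how much?
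2. **All tasks versus selected tasks:** Can an efficient selection method guarantee more than training on everything does?

Our answers are as follows.

- Auxiliary objectives produce exactly the positive definite residual covariances that lie below both the target covariance and $cI$, where $c$ is the regularization constant (Theorem 3.1).
- A task's error can at most double. We find the exact worst case at every error level (Theorem 4.1). Overlapping task groups can beat one multi-task model in total MSE, and the sharp factor is again 2 (Theorem 4.2).
- Selecting auxiliary tasks to within a factor $2-\varepsilon$ of the optimum is NP-hard (Theorem 4.3). Unless $\mathrm P=\mathrm{NP}$, **training on all tasks has the best constant approximation ratio of any polynomial-time selection rule.**
- With ReLU features, the sharp factor relative to single-task training rises from 1 to 2. Relative to a pair of tasks, no finite factor exists (Theorem 5.1).

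We also compare target normalization with whitening in the range left open in [1], and treat test error under label noise.

## 2 Related work

The UFM was introduced to explain neural collapse [10, 17]. It has been extended to ReLU features in classification [21] and to multivariate regression [2]. Collapse in the earlier layers of regression networks is studied in [18]. Eliminating the features gives trace-norm multi-task learning [4]. The closest result to ours is Theorem 4.2 of [1], described above.

For linear networks without regularization, Wu, Zhang and Ré [22] showed that tasks do not interact once the shared layer is wide enough. Liu et al. [15] give sufficient conditions for auxiliary tasks to help in narrow linear networks. Milanesio, Ingrosso and Osella [16] compute the effect of auxiliary labels on generalization in solvable models. Our setting has unlimited width and positive regularization, and our bounds are sharp over all targets.

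Standley et al. [19] and Fifty et al. [11] select possibly overlapping task groups. The problem in [19] is NP-hard through set cover, given a budget and an arbitrary table of network performances. Our hardness result has one main task and no budget. The errors come from actual minimizers, and the hardness threshold matches the upper bound.

Several tools below are classical. Kadison [14] proved that incomparable symmetric matrices have no greatest lower bound, and Stott [20] parametrized their maximal lower bounds. For added regression tasks, the trace inequality in Corollary 3.2 is a case of Jensen's trace inequality [7]. The upper factor 2 reflects the familiar comparison of $\min\{x,c\}$ with the parallel sum $xc/(x+c)$ [3]. Adding a neuron to test optimality, and certifying optimality by duality, are standard [5, 13]. To our knowledge, the description of what auxiliary tasks can do, the sharp transfer bounds and the approximation threshold are new.

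## 3 Auxiliary tasks in the UFM

Let $Y\in\mathbb R^{n\times M}$ contain the targets of $n$ *main tasks* on $M$ examples. Let $Y_0$ be $Y$ with centered rows. The target covariance is $\Sigma=M^{-1}Y_0Y_0^T$, with diagonal entries $\sigma_i^2$. The UFM loss is

$$
\mathcal L(H,W,b)=\frac1{2M}\|Y-WH-b\mathbf 1^T\|_F^2+\frac{\lambda_H}{2M}\|H\|_F^2+\frac{\lambda_W}{2}\|W\|_F^2, \tag{1}
$$

where $H\in\mathbb R^{d\times M}$, $W\in\mathbb R^{n\times d}$ and $\lambda_H,\lambda_W>0$. Put $c=\lambda_H\lambda_W$.

An *auxiliary objective* attaches further heads $U\in\mathbb R^{n'\times d}$ to the same features. The loss becomes

$$
\mathcal L(H,W,b)+\frac{\lambda_W}{2}\|U\|_F^2+\Phi(UH). \tag{2}
$$

The real-valued function $\Phi$ is arbitrary. It can describe regression or classification tasks, with any loss weights or missing labels. Biases of the new heads are minimized out inside $\Phi$. By *adding regression tasks* we mean appending rows to $Y$ in (1).

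Throughout, a minimizer is a global minimizer with the width $d$ unrestricted. The residual of the main tasks is $E=Y-WH-b\mathbf 1^T$, and their *residual covariance* is $C=M^{-1}EE^T$. Thus $C_{ii}$ is the training MSE of task $i$. We write $A\preceq B$ when $B-A$ is positive semidefinite. Functions of symmetric matrices act on eigenvalues.

### 3.1 Closed-form expressions

Minimizing (1) soft-thresholds the singular values of $Y_0$ at $\sqrt{Mc}$, whatever the rank of $Y_0$ [2, 8]. Equivalently,

$$
E=\gamma_c(\Sigma)Y_0,\qquad C=m_c(\Sigma), \tag{3}
$$

where $\gamma_c(x)=\min\{1,\sqrt{c/x}\}$, $\gamma_c(0)=1$ and $m_c(x)=\min\{x,c\}$. Our first result describes every way in which an auxiliary objective can change $C$.

**Theorem 3.1.** *Suppose $\Sigma\succ0$. A symmetric matrix $C$ is the residual covariance at a minimizer of (2), for some auxiliary objective, if and only if $C\succ0$ and*

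$$
C\preceq\Sigma,\qquad C\preceq cI. \tag{4}
$$

*Every such $C$ is obtained by adding $n$ regression tasks whose targets are linear combinations of the main targets. The inequalities (4) remain necessary when $\Sigma$ is singular.*

The matrix $m_c(\Sigma)$ satisfies (4), but it need not dominate the other solutions. This is why negative transfer can occur at unlimited width.

**Corollary 3.2.**

*(i) Under every auxiliary objective, $C_{ii}\le\min\{\sigma_i^2,c\}$ and $\operatorname{tr}C\le\operatorname{tr}m_c(\Sigma)$.*

*(ii) Suppose $\Sigma\succ0$. Some auxiliary objective increases the MSE of task $i$ if and only if $\Sigma$ has an eigenvector with eigenvalue above $c$ and another with eigenvalue below $c$, both with nonzero $i$-th coordinate.*

By (i), no task does worse than it would alone, and the main tasks never lose in total. An individual task can still lose part of what it had gained from its group. For the CARLA data of [1], (ii) shows that both tasks are exposed whenever $c$ lies between the two reported eigenvalues, $0.024$ and $209.097$.

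## 4 All tasks vs selected tasks

### 4.1 The size of negative transfer

**Theorem 4.1.** *Let $e$ be the MSE of a main task under (1), and let $e'$ be its MSE under any auxiliary objective. Put $s=\sqrt{1-e/c}$. Then*

$$
e'\le
\begin{cases}
\dfrac{4s}{1+s}\,e,& e\le 3c/4,\\[2mm]
c,& e>3c/4.
\end{cases} \tag{5}
$$

*In particular, $e'\le2e$. Every point on the boundary in (5) is a limit of pairs $(e,e')$ realized by two main tasks and one added regression task.*

To see the mechanism, take orthogonal centered vectors $w,u$, each of variance $c$, and targets

$$
y_1=\delta(2w+Nu),\qquad y_2=w+Nu,\qquad y_3=\Lambda u,
$$

with $\delta\ll1\ll N\ll\Lambda$. Since $y_1=\delta y_2+\delta w$, task 1 inherits a multiple of the residual of task 2 and has an unfitted part $\delta w$. Without task 3, the residual of task 2 is close to $u$, so these two errors are orthogonal. With task 3, the feature $u$ is already paid for, and the residual of task 2 is close to $w$. The two errors are now parallel, and the MSE of task 1 rises from about $2\delta^2c$ to about $4\delta^2c$.

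### 4.2 Choosing the tasks

Let $T$ be a set of regression tasks with covariance $\Sigma$. For $i\in S\subseteq T$, let $\Sigma_S$ be the principal submatrix on $S$, and define

$$
\mathrm{MSE}_i(S)=[m_c(\Sigma_S)]_{ii},\qquad
\mathrm{OPT}_i=\min_{S:\ i\in S\subseteq T}\mathrm{MSE}_i(S).
$$

Theorem 4.1 gives $\mathrm{MSE}_i(T)\le2\,\mathrm{OPT}_i$. By Corollary 3.2(i), no partition of $T$ into separate models lowers the total MSE. Overlapping groups behave differently.

**Theorem 4.2.** *The supremum of*

$$
\frac{\sum_{i\in T}\mathrm{MSE}_i(T)}{\sum_{i\in T}\mathrm{OPT}_i}
$$

*over all finite task sets and nonzero covariances equals 2.*

Selection can therefore almost halve the total error. The main result of this section shows that no efficient method can be sure of finding such gains for a given task.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. Given $\Sigma$ and $c$, it is NP-hard to find a set $S\ni1$ with*

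$$
\mathrm{MSE}_1(S)\le(2-\varepsilon)\,\mathrm{OPT}_1.
$$

*This holds even if $\Sigma$ is positive definite, and $c$ and the entries of $\Sigma$ are integers bounded by a polynomial in $|T|$.*

Evaluating a candidate set takes only one eigendecomposition. The hardness therefore persists even with a perfect and inexpensive predictor of transfer.

## 5 ReLU features

Features that come out of a ReLU are nonnegative. We now impose $H\ge0$ entrywise in (1) and (2), and write $\mathrm{MSE}^+_i(S)$ for the resulting errors.

This model is exact for a network $x\mapsto W\,\mathrm{ReLU}(Ax)+b$ of unrestricted width, with orthonormal training inputs and ordinary weight decay on $A$ and $W$. Indeed, if $X$ is the input matrix, the least value of $\|A\|_F$ that produces a given $H\ge0$ is $\|H\|_F$, attained at $A=HX^T$.

**Theorem 5.1.** *With nonnegative features, the following hold.*

*(i) Under every auxiliary objective, the MSE of task $i$ is at most $2\,\mathrm{MSE}_i^+(\{i\})$.*

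*(ii) For every $n\ge2$ and $\varepsilon>0$, there is a set $T$ of $n$ nonconstant tasks such that*

$$
\mathrm{MSE}_i^+(T)\ge\Big(2-\frac1n-\varepsilon\Big)\mathrm{MSE}_i^+(\{i\})\qquad\text{for all }i\in T.
$$

*(iii) For every $\varepsilon>0$, there are three uncorrelated tasks on six examples such that*

$$
\mathrm{MSE}_1^+(\{1,2\})\le\varepsilon\sigma_1^2,\qquad
\mathrm{MSE}_1^+(\{1,2,3\})=\sigma_1^2>0.
$$

Parts (i) and (ii) show that the multi-task inequality of [1] holds for ReLU features only up to a sharp factor 2. In (iii), task 2 builds the features that task 1 needs. Task 3 then supplies different features, which serve task 2 and are useless for task 1.

## 6 Target normalization and label noise

We return to unconstrained features.

**Normalization.** Suppose $\Sigma\succ0$. Let $V=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ and $P=V^{-1/2}\Sigma V^{-1/2}$. Following [1], train on $\Sigma^{-1/2}Y_0$ (whitening) or $V^{-1/2}Y_0$ (normalization), and transform the predictions back. By (3), the residual covariances are

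$$
C^{\rm wh}=\min\{c,1\}\,\Sigma,\qquad C^{\rm nrm}=V^{1/2}m_c(P)V^{1/2}.
$$

Theorem 5.4 of [1] shows that their traces agree for small and for large $c$, and leaves the intermediate range open.

**Corollary 6.1.** *For every $c>0$ and every task $i$, we have $C^{\rm nrm}_{ii}\le C^{\rm wh}_{ii}$. If all $\sigma_i^2\le1$, then relative to raw targets, normalization never increases the total MSE and at most doubles the MSE of any task.*

**Label noise.** Let $Y=F+\Xi$, where $F$ is deterministic and the entries of $\Xi$ are i.i.d. from a fixed law with mean zero and variance $\nu>0$. Fix $c$ and the number of tasks. Let $M\to\infty$, and suppose that the sample covariance of $F$ tends to $\Theta$.

The UFM predicts only at the training inputs, so we test its predictions $\hat Y$ against fresh labels at those inputs. The expected test MSE of task $i$ exceeds $\nu$ by $M^{-1}\|\hat Y_i-F_i\|^2$.

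**Theorem 6.2.** *When the tasks in $S$ are trained together, this excess converges in probability to $R_i(S)=[\rho(\Theta_S)]_{ii}$, where*

$$
\rho(\theta)=m_c(\theta+\nu)+\nu-2\nu\gamma_c(\theta+\nu).
$$

*For $i\in S\subseteq T$, the following hold.*

*(i) $R_i(T)\le R_i(\{i\})$ and $R_i(T)\le2R_i(S)$.*

*(ii) The inequality $R_i(T)\le R_i(S)$ holds for all $\Theta,i,S,T$ if and only if $c\le\nu$.*

*(iii) The minimum of $R_i(S)$ over $c$ is attained at some $c\le\nu$, and equals $\nu-\nu^2\big([(\Theta_S+\nu I)^{-1/2}]_{ii}\big)^2$.*

Thus tuning $c$ for the task of interest removes negative transfer in this test model. On the other hand, $|\rho-m_c|\le2\nu$ everywhere. The examples behind Theorems 4.1 and 4.3 therefore keep a gap of $2-\varepsilon$ in excess test error once $\nu/c$ is small enough.

## 7 Conclusion

Regularization alone causes negative transfer, even at unlimited width. In the UFM the worst case is a factor 2, and no efficient task-selection rule guarantees a smaller constant unless $\mathrm P=\mathrm{NP}$. With ReLU features, an added task can destroy the entire benefit of an earlier partner.

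These results concern global minimizers, and we report no experiments. They do not address prediction at new inputs, or selection with continuous loss weights. The approximability of task selection with ReLU features also remains open.

## References

[1] G. Andriopoulos, S. J. Basnet, J. Guevara, L. Guo, K. Ross. Neural multivariate regression: qualitative insights from the unconstrained feature model. arXiv:2505.09308, 2025.

[2] G. Andriopoulos, Z. Dong, L. Guo, Z. Zhao, K. Ross. The prevalence of neural collapse in neural multivariate regression. NeurIPS, 2024.

[3] W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.

[4] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[5] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[6] R. Bhatia. *Matrix Analysis*. Springer, 1997.

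[7] L. G. Brown, H. Kosaki. Jensen's inequality in semi-finite von Neumann algebras. *J. Operator Theory*, 1990.

[8] J.-F. Cai, E. J. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 2010.

[9] C. Davis. A Schwarz inequality for convex operator functions. *Proc. AMS*, 1957.

[10] C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS*, 2021.

[11] C. Fifty et al. Efficiently identifying task groupings for multi-task learning. NeurIPS, 2021.

[12] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[13] B. D. Haeffele, R. Vidal. Global optimality in neural network training. CVPR, 2017.

[14] R. V. Kadison. Order properties of bounded self-adjoint operators. *Proc. AMS*, 1951.

[15] M. Liu, C. Jung, R. Li, X. Feng, H. Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.

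[16] F. Milanesio, A. Ingrosso, M. Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.

[17] D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[18] A. Rangamani, A. Unal. Deep neural regression collapse. arXiv:2603.23805, 2026.

[19] T. Standley et al. Which tasks should be learned together in multi-task learning? ICML, 2020.

[20] N. Stott. Maximal lower bounds in the Löwner order. arXiv:1612.05664, 2016.

[21] T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. ICML, 2022.

[22] S. Wu, H. R. Zhang, C. Ré. Understanding and improving information transfer in multi-task learning. ICLR, 2020.

## Appendix A. Proofs of Theorem 3.1 and Corollary 3.2

**Scaling.** In Appendices A–D, divide $Y$ and $b$ by $\sqrt{Mc}$, $H$ by $\sqrt{Mc/\lambda_H}$, and $W$ by $\sqrt{c/\lambda_W}$. After division by $c$, the loss (1) becomes

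$$
\tfrac12\|E\|_F^2+\tfrac12\|H\|_F^2+\tfrac12\|W\|_F^2.
$$

Measuring variances in units of $c$, we have $c=1$, $\Sigma=Y_0Y_0^T$ and $C=EE^T$. Write $m=m_1$. Any finite family of vectors embeds isometrically in $\mathbf 1^\perp$ for large $M$, and so can serve as centered targets in the unconstrained model.

**Proof of Theorem 3.1.** *Necessity.* Let $H_0$ be $H$ with centered rows. The auxiliary terms involve neither $b$ nor $W$. Optimality in these variables gives $E=Y_0-WH_0$ and $W=EH_0^T$. Hence

$$
Y_0=E(I+H_0^TH_0),\qquad \Sigma=E(I+H_0^TH_0)^2E^T\succeq C.
$$

Also $E$ and $Y_0$ have the same rank, so $\Sigma\succ0$ implies $C\succ0$.

For unit vectors $v,h$, append the column $tv$ to $W$, the row $th^T$ to $H$, and a zero column to $U$. The auxiliary terms are unchanged, and the loss changes by

$$
t^2(1-v^TEh)+t^4/2. \tag{6}
$$

This is nonnegative for all $t$, so $v^TEh\le1$. Thus $C\preceq I$.

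*Sufficiency.* Given $C\succ0$ satisfying (4), put

$$
O=\Sigma^{-1/2}Y_0,\qquad Q=(\Sigma^{-1/2}C\Sigma^{-1/2})^{1/2},\qquad J_1=\Sigma^{1/2}Q.
$$

Then $OO^T=I$, $0\prec Q\preceq I$ and $J_1J_1^T=C\preceq I$. Stack $J_1$ above $(I-J_1^TJ_1)^{1/2}$ to obtain a $2n\times n$ matrix $J$ with orthonormal columns.

Consider the targets $JQ^{-1}O$. Their first $n$ rows are $Y_0$, and the other rows are linear combinations of these. Their nonzero singular values are the eigenvalues of $Q^{-1}$, all at least 1. By (3), the residual is $JO$. Its first $n$ rows have covariance $J_1J_1^T=C$. ∎

**Proof of Corollary 3.2.** By (4), $v^TCv\le\min\{v^T\Sigma v,1\}$ for every unit vector $v$. Taking the coordinate vector $v=\mathbf e_i$ gives the first claim of (i). Summing over an eigenbasis of $\Sigma$ gives the second.

If the condition in (ii) fails, then $m(\Sigma)_{ii}$ equals $\sigma_i^2$ or 1. Both are upper bounds for $C_{ii}$.

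If it holds, choose unit eigenvectors $f,g$ with eigenvalues $1+\alpha$ and $1-\beta$, where $\alpha,\beta>0$ and $f_ig_i>0$. Set

$$
C=m(\Sigma)+t(fg^T+gf^T)-t^2\big(ff^T/\beta+gg^T/\alpha\big).
$$

On the span of $f,g$,

$$
I-C=\begin{pmatrix}t^2/\beta&-t\\-t&\beta+t^2/\alpha\end{pmatrix},\qquad
\Sigma-C=\begin{pmatrix}\alpha+t^2/\beta&-t\\-t&t^2/\alpha\end{pmatrix}.
$$

Both are positive semidefinite, and $C=m(\Sigma)$ on the orthogonal complement. For small $t>0$ we have $C\succ0$ and $C_{ii}>m(\Sigma)_{ii}$. Theorem 3.1 realizes this $C$. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

For centered target vectors $y_j$, let $G_S=\sum_{j\in S}y_jy_j^T$. The singular value decomposition gives

$$
\mathrm{MSE}_i(S)=y_i^T\max(G_S,1)^{-1}y_i. \tag{7}
$$

**Lemma B.1.**

*(a) Let $p,q\in\mathbb R^g$ be unit vectors and let $w,u$ be orthonormal. As $N\to\infty$, the residual covariance of the tasks $y_j=p_jw+Nq_ju$ tends to $qq^T+\tilde p\tilde p^T$, where $\tilde p=p-(p^Tq)q$.*

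*(b) Add the tasks $\Lambda u_1,\dots,\Lambda u_r$ to a fixed task set. As $\Lambda\to\infty$, the errors of the original tasks tend to those obtained by projecting their targets onto $\{u_1,\dots,u_r\}^\perp$ and training without the added tasks.*

*Proof.* Let $A,B\succeq0$, and let $\Pi$ be the orthogonal projection onto $\ker B$. Block inversion shows that, as $t\to\infty$,

$$
(I+A+tB)^{-1}\to\Pi(I+\Pi A\Pi)^{-1}\Pi.
$$

A continuous function $f$ on $[0,\infty)$ with a finite limit at infinity is a continuous function of $1/(1+x)\in[0,1]$. Consequently

$$
f(A+tB)\to\Pi f(\Pi A\Pi)\Pi+f(\infty)(I-\Pi).
$$

For (a), use $f=m$, $\Sigma=pp^T+N^2qq^T$ and $\|\tilde p\|\le1$. For (b), use $f(x)=1/\max\{x,1\}$ in (7). ∎

**Proof of Theorem 4.1.** We always have $e'\le1$, which settles the case $s\le1/2$. Suppose $s>1/2$, and let $\tau>0$. We use the scalar inequalities

$$
1-m(x)\le\frac{(1+\tau)^2}{4(x+\tau)}\quad(x\ge0),\qquad
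\frac1{x+\tau}\le\frac{1+\tau-x}{\tau(1+\tau)}\quad(0\le x\le1).
$$

The first is the arithmetic–geometric mean inequality, and the second is convexity. Since inversion reverses the matrix order, (4) gives

$$
s^2\le\frac{(1+\tau)^2}{4}\big[(\Sigma+\tau I)^{-1}\big]_{ii}
\le\frac{(1+\tau)^2}{4}\big[(C+\tau I)^{-1}\big]_{ii}
\le\frac{(1+\tau)(1+\tau-e')}{4\tau}.
$$

Taking $\tau=2s-1$ yields $e'\le4s(1-s)$. This is (5), because $e=1-s^2$.

For sharpness, use the two tasks of Lemma B.1(a) with $p=(\sin\alpha,\cos\alpha)$ and $q=(\sin\beta,\cos\beta)$, and add the task $\Lambda u$. Let $\Lambda\to\infty$ and then $N\to\infty$. For task 1, the lemma gives

$$
e\to1-\cos^2\beta\,\cos^2(\alpha-\beta),\qquad e'\to\sin^2\alpha.
$$

The choice $\alpha=2\beta$, with $0\le\beta\le\pi/4$, gives $s=\cos^2\beta$ and $e'=4s(1-s)$. The choice $\alpha=\pi/2$ gives $e'=1$ and every $s\in[0,1/2]$. ∎

**Proof of Theorem 4.2.** Theorem 4.1 gives the upper bound. For the lower bound, take orthonormal vectors $w_1,\dots,w_B,u_1,\dots,u_g$. Use the $g$ tasks $\Lambda u_l$ and the $Bg$ tasks

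$$
y_{b,j}=g^{-1/2}w_b+N\Big(\sum_{l=1}^g u_l-\tfrac12u_j\Big).
$$

Let $\Lambda\to\infty$ and then $N\to\infty$. When all tasks are trained together, Lemma B.1(b) shows that each $y_{b,j}$ has limiting error $1/g$. These errors sum to $B$.

For task $(b,j)$, select instead $y_{b,1},\dots,y_{b,g}$ and the tasks $\Lambda u_l$ with $l\ne j$. After projection, Lemma B.1(a) applies with $p=g^{-1/2}\mathbf 1$ and $q=(\mathbf 1-\mathbf e_j/2)/\sqrt{g-3/4}$. The limiting error is

$$
q_j^2+\tilde p_j^2=\frac1{4g-3}+\frac1g\Big(\frac{g-1}{2g-3/2}\Big)^2\le\frac2{4g-3}.
$$

Each task $\Lambda u_l$ has error at most 1. The supremum is therefore at least

$$
\frac{B}{2Bg/(4g-3)+g}.
$$

Let $B\to\infty$ and then $g\to\infty$. ∎

## Appendix C. Proof of Theorem 4.3

We reduce from the following NP-complete problem [12]. Given a loopless directed graph on $p\ge2$ vertices and distinct vertices $s,t$, is there a directed Hamiltonian path from $s$ to $t$?

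Fix an integer $k\ge2$, and put

$$
\delta=1/k,\qquad N=kp^2,\qquad \Lambda=2kNp^3.
$$

Take orthonormal vectors $w$, $u$ and $b_v$, with one $b_v$ for each vertex. For an arc $a=(v,v')$, let $q_a=b_{v'}-b_v+u$. The tasks are

$$
y_1=\delta\big(2w+N(b_t-b_s+pu)\big),\qquad y_2=w+Nu,\qquad y_a=\Lambda q_a\ \text{ for each arc }a.
$$

**Step 1. If a Hamiltonian path exists, then $\mathrm{OPT}_1\le(1+\delta^2)(2+\delta^2)\delta^2$.**

Let $S$ consist of tasks 1 and 2 and the $p-1$ arcs of the path. Summing over these arcs,

$$
y_1=\delta y_2+\frac{\delta N}{\Lambda}\sum_a y_a+\delta w.
$$

Let $\beta\in\mathbb R^S$ hold these coefficients of $y_2$ and the $y_a$, with $\beta_1=0$. Then

$$
\|\beta\|^2\le\delta^2(1+\delta^2),\qquad(\mathbf e_1-\beta)^T\Sigma_S(\mathbf e_1-\beta)=\delta^2. \tag{8}
$$

In particular, the smallest eigenvalue of $\Sigma_S$ is at most $\delta^2$.

To bound the other eigenvalues, let $\xi=\alpha_2y_2+\sum_a\alpha_ay_a$. The coordinates of $\xi$ at the vertices after arc $a$ sum to $\Lambda\alpha_a$. Hence $|\Lambda\alpha_a|\le\sqrt p\,\|\xi\|$. The $u$-coordinate then gives $|N\alpha_2|\le p^{3/2}\|\xi\|$. Thus

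$$
\|\alpha\|^2\le\big(p^3/N^2+p^2/\Lambda^2\big)\|\xi\|^2\le\delta^2\|\xi\|^2.
$$

This says that $\Sigma_{S\setminus\{1\}}\succeq\delta^{-2}I$. By interlacing, all eigenvalues of $\Sigma_S$ except the smallest are at least $\delta^{-2}$.

On $[0,\delta^2]\cup[\delta^{-2},\infty)$ we have $m(x)\le(1+\delta^2)x/(1+x)$. Completing the square gives

$$
[\Sigma_S(I+\Sigma_S)^{-1}]_{11}=\min_z\big\{\|z\|^2+(\mathbf e_1-z)^T\Sigma_S(\mathbf e_1-z)\big\}.
$$

Taking $z=\beta$ and using (8) proves Step 1.

**Step 2. If no Hamiltonian path exists, then $\mathrm{OPT}_1\ge4\delta^2/(1+5\delta^2)$.**

Fix $S\ni1$ and write $G=G_S$. By (7) and Cauchy–Schwarz, every $z\ne0$ satisfies

$$
\mathrm{MSE}_1(S)\ge\frac{(z^Ty_1)^2}{z^T\max(G,1)z}\ge\frac{(z^Ty_1)^2}{z^TGz+\|z\|^2}. \tag{9}
$$

If $2\notin S$, then $z=w$ gives the lower bound $4\delta^2/(1+4\delta^2)$. Assume from now on that $2\in S$.

View the selected arcs as an undirected multigraph. The *signed length* of a path or cycle is the number of arcs traversed forward minus the number traversed backward.

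**Case I:** *$s$ and $t$ are not connected.* Let $z$ be the sum of the $b_v$ over the component of $t$. It is orthogonal to every selected task except $y_1$, and $z^Ty_1=\delta N$. Since $N^2\ge4p$, (9) gives

$$
\mathrm{MSE}_1(S)\ge\frac{\delta^2N^2}{\delta^2N^2+p}\ge\frac{4\delta^2}{1+4\delta^2}.
$$

**Case II:** *$s$ and $t$ are connected, and every cycle has signed length zero.* There are then integers $z_v$ that decrease by one along each selected arc and vanish at one vertex of each component. Put $z=u+\sum_vz_vb_v$. This vector is orthogonal to every selected $q_a$. It satisfies $z^Ty_2=N$ and $\|z\|^2\le p^3\le\delta^2N^2$.

A simple path from $s$ to $t$ has signed length $z_s-z_t$. This is at most $p-2$, since signed length $p-1$ would make it a directed Hamiltonian path. Hence $z^Ty_1=\delta Nr$ with $r=p+z_t-z_s\ge2$. By (9),

$$
\mathrm{MSE}_1(S)\ge\frac{\delta^2r^2}{\delta^2r^2+1+\delta^2}\ge\frac{4\delta^2}{1+5\delta^2}.
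$$

**Case III:** *$s$ and $t$ are connected, and some cycle has nonzero signed length.* Let $\mathcal F$ be the span of the selected $q_a$. Their signed sum around that cycle is a nonzero integer multiple of $u$. Thus $u\in\mathcal F$, and then $b_t-b_s\in\mathcal F$. The range of $G$ is therefore $\mathbb Rw\oplus\mathcal F$.

We claim that

$$
\sum_{a\in S}(q_a^Tf)^2\ge p^{-5}\|f\|^2\qquad\text{for all }f\in\mathcal F, \tag{10}
$$

where the sum is over selected arcs. Suppose the left side is at most 1. The cycle has at most $p$ arcs, so $|u^Tf|\le p$. Coordinates of $f$ at adjacent vertices then differ by at most $p+1$. The vertex coordinates of any $f\in\mathcal F$ sum to zero on each component, so each has magnitude at most $p^2-1$. Hence $\|f\|^2\le p^2+p(p^2-1)^2\le p^5$, and (10) follows by scaling.

For $z=\alpha w+f$ with $f\in\mathcal F$, Young's inequality and $\Lambda^2p^{-5}=4k^2N^2p$ give

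$$
\begin{aligned}
z^TGz&\ge(\alpha+Nu^Tf)^2+\Lambda^2p^{-5}\|f\|^2\\
&\ge(1-\delta^2)\alpha^2+(4p-1)k^2N^2\|f\|^2\\
&\ge(1-\delta^2)\|z\|^2.
\end{aligned}
$$

Thus $\max(G,1)\preceq G+\delta^2I$ on the range of $G$. Since $w^TGw=1+4\delta^2$, the first inequality in (9) with $z=w$ completes Step 2.

**Step 3. The gap.** The ratio of the bounds in Steps 2 and 1 is

$$
\frac4{(1+5\delta^2)(1+\delta^2)(2+\delta^2)}.
$$

It exceeds $2-\varepsilon$ for a large $k$ that depends only on $\varepsilon$. Given a $(2-\varepsilon)$-approximate set, we can then decide the path problem by computing its error to a fixed additive accuracy. This takes polynomial time.

The entries of $k^2\Sigma$ are integers bounded by a polynomial in $p$. We may assume that there are at least $p-1$ arcs, so $|T|>p$. Adding $\eta I$ to $\Sigma$ makes it positive definite and changes every error by at most $\eta$. A small rational $\eta>0$ depending only on $\varepsilon$ therefore preserves the gap. Finally, multiply $\Sigma$ and $c$ by a common constant to clear denominators. ∎

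## Appendix D. Proof of Theorem 5.1

Write $r_\pm=\max\{\pm r,0\}$ entrywise. For $n$ regression tasks, minimizers exist: Carathéodory's theorem shows that $nM+1$ features suffice, and the loss is coercive at fixed width. The residual is unique, because the least penalty needed to produce $WH$ at unrestricted width is convex in $WH$.

**Lemma D.1.** *Suppose $E\mathbf 1=0$ and $\|(E^Tu)_+\|\le\|u\|$ for all $u$. Suppose also that*

$$
Y=E+\sum_k\mu_ku_k(E^Tu_k)_+^T+b\mathbf 1^T, \tag{11}
$$

*where $\mu_k\ge0$ and $\|u_k\|=\|(E^Tu_k)_+\|=1$. Then every minimizer with nonnegative features has residual $E$.*

*Proof.* For any $W$ with columns $w_j$ and any $H\ge0$ with rows $h_j^T$,

$$
\langle E,WH\rangle\le\sum_j\|w_j\|\|h_j\|\le\tfrac12\big(\|W\|_F^2+\|H\|_F^2\big).
$$

A model with residual $E'$ therefore has loss at least

$$
\tfrac12\|E'\|_F^2+\langle E,Y-E'\rangle=\langle E,Y\rangle-\tfrac12\|E\|_F^2+\tfrac12\|E'-E\|_F^2.
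$$

The choice $w_k=\sqrt{\mu_k}\,u_k$ and $h_k=\sqrt{\mu_k}\,(E^Tu_k)_+$ attains this bound with $E'=E$. ∎

**Proof of (i).** Let $r$ be the residual of task $i$. Optimality in $W$ and $b$ gives $\|r\|^2\le\sigma_i^2$, as in Appendix A. Applying (6) with $v=\pm\mathbf e_i$ and $h$ proportional to $r_\pm$ gives

$$
\|r_+\|\le1,\qquad\|r_-\|\le1. \tag{12}
$$

The error is thus at most $\min\{\sigma_i^2,2\}$.

Now consider a single-task minimizer with head $w$ and residual $r$. If $w=0$, its error is $\sigma_i^2$. Otherwise, optimality in $w$ gives $w=Hr$. Optimality under $(H,w)\mapsto(tH,w/t)$ gives $\|H\|_F=\|w\|$. Hence $\|r\|\ge1$. The single-task error is therefore at least $\min\{\sigma_i^2,1\}$. ∎

**Proof of (ii).** Extend $f_0=\mathbf 1/\sqrt n$ to an orthonormal basis $f_0,\dots,f_{n-1}$ of $\mathbb R^n$. Let the columns of $E$ be $f_0$, the vectors $\pm f_k$ for $1\le k<n$, and $K$ copies of $-f_0/K$. They sum to zero. Moreover,

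$$
\|(E^Tu)_+\|^2=(f_0^Tu)_+^2+K^{-1}(f_0^Tu)_-^2+\sum_{k\ge1}(f_k^Tu)^2\le\|u\|^2,
$$

with equality when $f_0^Tu\ge0$.

Fix $\theta\in(0,\pi/2)$ with $\cot\theta>\sqrt n$. Define $Y$ by (11), with $b=0$ and the vectors $\cos\theta\,f_0\pm\sin\theta\,f_k$ for $1\le k<n$, each of weight $\mu$. The first column of $Y$ is a positive multiple of $f_0$. The next $2n-2$ columns are

$$
\mu\sin\theta\cos\theta\,f_0\pm(1+\mu\sin^2\theta)f_k.
$$

Fix $\mu$ large enough that these are entrywise nonnegative. The last $K$ columns remain $-f_0/K$. By Lemma D.1, the multi-task residual covariance is

$$
(1+1/K)f_0f_0^T+2(I-f_0f_0^T).
$$

Every diagonal entry is at least $2-1/n$.

Now train one row $y$ alone, and let $r$ be its residual. Optimality in each nonnegative feature gives $h_j=(w_jr)_+$. Hence

$$
y=b\mathbf 1+r+\sum_jw_j(w_jr)_+.
$$

Each entry of $y$ is thus the same strictly increasing function of the corresponding entry of $r$. It follows that $r$ is constant and minimal on the last $K$ examples.

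Since $r$ sums to zero, $r_+$ is supported on the first $2n-1$ examples. By (12), $\|r_-\|_1=\|r_+\|_1\le\sqrt{2n-1}$. Also $\|r_-\|_\infty\le\|r_-\|_1/K$. Therefore

$$
\|r\|^2\le1+(2n-1)/K.
$$

Taking $K$ large proves the claim. ∎

**Proof of (iii).** Index the examples by $x\in\{\pm1,\pm2,\pm3\}$, and view functions of $x$ as vectors. Put $\varphi=|x|-2$ and $\psi=3|\varphi|-2$. At $|x|=1,2,3$, their values are $(-1,0,1)$ and $(1,-2,1)$. Fix $\mu>0$ with $(1+\mu/3)^{-2}\le\varepsilon$. For a small $\theta\in(0,\pi/6]$, to be fixed below, let

$$
y_1=(1+\mu/3)\frac{\sin\theta}{\sqrt2}\,\psi,\qquad
y_2=(1+\mu)\frac{\cos\theta}{\sqrt2}\,\varphi.
$$

*Two tasks.* Let $E$ have rows $\sin\theta\,\psi/\sqrt2$ and $\cos\theta\,\varphi/\sqrt2$, both of which sum to zero. Its columns are $1/\sqrt2$ times the three vectors

$$
u_\pm=(\sin\theta,\pm\cos\theta),\qquad u_0=(-2\sin\theta,0),
$$

each repeated twice. These vectors have norm at most 1 and pairwise nonpositive inner products. Hence $\|Eh\|\le\|h\|$ for $h\ge0$, which is equivalent to $\|(E^Tu)_+\|\le\|u\|$ for all $u$.

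The vector $(E^Tu_\pm)_+$ is the indicator of $\{\varphi=\pm1\}$ divided by $\sqrt2$, and has norm 1. With weight $\mu$ on each of $u_\pm$ and a suitable bias, (11) gives $y_1,y_2$. Lemma D.1 yields

$$
\mathrm{MSE}_1^+(\{1,2\})=(1+\mu/3)^{-2}\sigma_1^2\le\varepsilon\sigma_1^2.
$$

*Three tasks.* For small $\eta>0$, put $h_\pm=x_\pm/\sqrt{14}$ and $v_\pm=(0,\eta,\pm\sqrt{1-\eta^2})$. Now let $E$ have rows

$$
r_1=y_1,\qquad r_2=\frac{\sqrt{14}}2\,\eta\varphi,\qquad
r_3=\operatorname{sign}(x)\,\frac{|x|/\sqrt{14}-\eta r_2}{\sqrt{1-\eta^2}}.
$$

Each row sums to zero. Let $E_\pm$ keep the columns with $\pm x>0$ and set the others to zero. Direct substitution gives

$$
E_\pm h_\pm=v_\pm,\qquad E_\pm^Tv_\pm=h_\pm.
$$

So 1 is a singular value of $E_\pm$. As $\theta,\eta\to0$, we have $E\to\mathbf e_3x^T/\sqrt{14}$, and the other singular values of $E_\pm$ tend to zero.

Fix $\theta,\eta$ sufficiently small, so that in particular $\|E_\pm\|_{\rm op}=1$, and let $u$ be a unit vector. If $|u_3|\ge1/2$, then $E^Tu$ has the sign pattern of $u_3x$. Its positive part is then $E_+^Tu$ or $E_-^Tu$, and has norm at most 1. If $|u_3|<1/2$, its positive part has norm at most $1/2+o(1)<1$, uniformly in $u$. Thus $E$ satisfies the first hypothesis of Lemma D.1, and $(E^Tv_\pm)_+=h_\pm$.

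Give each of $v_\pm$ weight $\mu'$ in (11). Up to biases, the first row is $y_1$ and the second is

$$
\eta\big(\sqrt{14}/2+\mu'/\sqrt{14}\big)\varphi.
$$

Since $\eta$ is small, some $\mu'>0$ makes this equal to $y_2$. Define $y_3$ as the third row, with zero bias. It is odd in $x$, while $\varphi$ and $\psi$ are even and orthogonal, so the three tasks are uncorrelated. By Lemma D.1, the residual of task 1 is $y_1$. Hence $\mathrm{MSE}_1^+(\{1,2,3\})=\sigma_1^2$. ∎

## Appendix E. Proofs of Corollary 6.1 and Theorem 6.2

We return to the original units.

**Proof of Corollary 6.1.** We have $m_c(P)\preceq P$ and $m_c(P)\preceq cI$. Therefore $C^{\rm nrm}\preceq\Sigma$ and $C^{\rm nrm}\preceq cV$. Diagonal entries give $C^{\rm nrm}_{ii}\le\min\{1,c\}\sigma_i^2=C^{\rm wh}_{ii}$.

If $V\preceq I$, the positive definite matrix $C^{\rm nrm}$ satisfies (4). By Theorem 3.1 it is produced by an auxiliary objective, so Corollary 3.2(i) and Theorem 4.1 apply. ∎

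**Proof of Theorem 6.2.** Restrict all matrices to the tasks in $S$. By (3), $\hat Y-F=\Xi-\gamma_c(\Sigma)Y_0$. The weak law of large numbers and Chebyshev's inequality give, in probability,

$$
M^{-1}\Xi\Xi^T\to\nu I,\qquad M^{-1}Y_0\Xi^T\to\nu I,\qquad\Sigma\to\Theta_S+\nu I.
$$

Expanding $M^{-1}(\hat Y-F)(\hat Y-F)^T$ and using the continuity of $\gamma_c$ gives the limit $\rho(\Theta_S)$. Explicitly,

$$
\rho(\theta)=
\begin{cases}
\theta,&\theta\le c-\nu,\\
c+\nu-2\nu\sqrt c\,(\theta+\nu)^{-1/2},&\theta>c-\nu.
\end{cases}
$$

(i) On $[0,\infty)$, the function $\rho$ is nonnegative, nondecreasing, bounded and concave. When $c>\nu$, its slope drops from 1 to $\nu/c$ at $\theta=c-\nu$. Hence

$$
\rho(\theta)=\rho(0)+\int_{(0,\infty)}m_\tau(\theta)\,d\mu(\tau),
$$

where $\mu=-\rho''$ is a nonnegative measure. Corollary 3.2(i) and Theorem 4.1, applied with covariance $\Theta$ and constant $\tau$, give both inequalities for each $m_\tau$. Integrating, and using $\rho(0)\ge0$, proves (i).

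(ii) Suppose $c\le\nu$. Then

$$
R_i(S)=c+\nu-2\nu\sqrt c\,g_S,\qquad g_S=[(\Theta_S+\nu I)^{-1/2}]_{ii}. \tag{13}
$$

For $A\succ0$, the Schur complement formula gives $(A^{-1})_S\succeq(A_S)^{-1}$. Combined with $x^{-1/2}=\pi^{-1}\int_0^\infty(x+\tau)^{-1}\tau^{-1/2}\,d\tau$, this gives $g_T\ge g_S$. Hence $R_i(T)\le R_i(S)$.

For the converse we use Davis's compression argument [9]. Suppose that $R_i(T)\le R_i(S)$ always holds. Orthogonal changes of basis within $S$ then give $[\rho(\Theta)]_S\preceq\rho(\Theta_S)$ for every $\Theta\succeq0$. For $A,B\succeq0$, apply this to the first block of

$$
\Theta=\frac12\begin{pmatrix}A+B&A-B\\A-B&A+B\end{pmatrix}.
$$

We obtain $\tfrac12(\rho(A)+\rho(B))\preceq\rho(\tfrac12(A+B))$, so $\rho$ is operator concave. A continuous nonnegative operator concave function on $[0,\infty)$ is operator monotone, and hence differentiable on $(0,\infty)$ [6, Chapter V]. If $c>\nu$, this contradicts the change of slope at $c-\nu$.

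(iii) For fixed $\theta$, the derivative of $\rho(\theta)$ with respect to $\sqrt c$ is zero when $c>\theta+\nu$. When $c<\theta+\nu$, it is $2\sqrt c-2\nu(\theta+\nu)^{-1/2}$, which is nonnegative for $c\ge\nu$. It therefore suffices to minimize (13) over $c\le\nu$. Since $g_S\le\nu^{-1/2}$, the minimum is attained at $\sqrt c=\nu g_S$ and equals $\nu-\nu^2g_S^2$. ∎
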